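\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Sharp Exponential Rate for the Error of the Network Flow Approximation on a Square Grid with Random Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Worst-case attack problems on transmission grids are much easier to solve when the defender's DC optimal power flow (DCOPF) problem is replaced by network flow. Johnson and Dey proved that the replacement is exact for very large thermal limits, and found it accurate well outside that range. We determine how accurate it is on a basic random instance. The network is an $n\times n$ torus of identical lines with thermal limit $F$ and no phase angle bounds. Generation capacity and demand are i.i.d.\ across buses, sub-Gaussian, bounded away from zero, and equal in mean; their difference has standard deviation $\sigma$. We prove that, as $n\to\infty$ and then $F\to\infty$, the expected load shed per bus under optimal redispatch is $\exp(-(\sqrt{2\pi}+o(1))F/\sigma)$. Network flow detects only a vanishing fraction of this load shed, so its error has the same rate. The lower bound also holds when overloads are permitted at a linear price. For that model, Kanoria, Montanari, Tse, and Zhang gave a lower bound which depends on a conjecture and loses logarithmic factors in the exponent. Last, for every fixed attack budget on these grids, we show that thermal limits of order $\sigma\log n$ make the network flow restriction of the relay attack problem exact with high probability, and that this order cannot be lowered.
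\end{abstract}

\section{Introduction}

An operator who wants to protect a grid from cyber attacks first has to know which attacks do the most harm. The standard tool is a bilevel program in which an attacker disables equipment and a defender redispatches to shed as little load as possible \citep{SWB,BV}. The defender is usually modeled by DC optimal power flow (DCOPF), and the resulting programs are difficult to solve on large networks. One remedy, used by \citet{SCNB}, is to discard Ohm's law and let the defender route power as a network flow. In this paper, we ask how much load shed that simplification overlooks.

\citet{JD} study the simplification for the worst-case relay attack problem. Their Theorem 1 says that an injection vector $d$ which can be routed by a network flow is also DCOPF feasible if the lines on cycles have thermal limits of at least $\frac12\sqrt{(B_{\max}/B_{\min})(r(G)-1)}\,\|d\|_1$. Here $B_{\max}/B_{\min}$ is the susceptance ratio, and $r(G)$ is the size of the largest component left after deleting all bridges. Their Corollary 1 gives a similar condition under which the two models shed the same load. On an $n\times n$ grid with loads of order one, both conditions call for limits of order $n^3$. Their experiments suggest that far smaller limits suffice on ordinary instances. It is therefore natural to ask what the best possible guarantee is when the loads are random.

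Random injections have mostly been studied on a fixed network with a prescribed response of the generators, as in \citet{CSPB} and \citet{NZZ}. The work closest to ours is \citet{KMTZ}. Its authors consider DC power flow on the infinite square grid with independent net generation, and allow overloads at a linear price. With no storage and mean zero net generation of variance $\sigma^2$, they show that a linear smoothing rule has a cost that is exponentially small in $F/\sigma$, where $F$ is the line limit. Their lower bound for arbitrary rules in this regime is conditional on a conjecture in probability, and matches only up to logarithmic factors in the exponent (see their Table 1).

Network flow on the same grid is governed by cuts. The largest ratio of the imbalance of a region to its perimeter has order $(\log n)^{3/4}$. This goes back to the matching theorem of \citet{LS} and its treatment by \citet{Tal}; we use the form in \citet{DW}. It implies that cuts account for at most $\exp(-c(F/\sigma)^{4/3})$ load shed per bus. Thus a sharp lower bound for DCOPF has to use Ohm's law, and it has to hold against a defender who sees all the data before redispatching.

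In this work, we prove such a bound. We consider an $n\times n$ torus with identical lines and no phase angle bounds. Capacities and demands are i.i.d., sub-Gaussian, bounded away from zero, and equal in mean. For this family, our contributions are:
\begin{enumerate}
\item Matching lower and upper bounds of $\exp(-(\sqrt{2\pi}+o(1))F/\sigma)$ on the expected load shed per bus and on the error of network flow, for large $F$ and sufficiently large $n$. The lower bound is unconditional and also applies to the torus version of the no-storage cost of \citet{KMTZ}.
\item The extent to which the conditions of \citet{JD} can be weakened. The order $n^3$ can be replaced by $\log n$, and by no smaller order, both for the defender's problem and for the relay attack problem with a fixed budget.
\end{enumerate}

The constant $\sqrt{2\pi}$ is what results from tuning a linear smoothing rule, so for priced overloads the upper bound should be credited to \citet{KMTZ}. What is new is that no other rule achieves a better rate, and that the rate can be attained with no overloads at all. We borrow three techniques: the multiscale second moment method for log-correlated fields \citep{BDG,Kis}, energy estimates for their high points \citep{HMP}, and Lipschitz truncation \citep{AF,Mul}.

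Section~\ref{sec:form} defines the model and Section~\ref{sec:nf} its network flow restriction. Section~\ref{sec:theory} states the main results, and Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{sec:proofs}.

\section{Problem Formulation}\label{sec:form}

\subsection{Nomenclature}

\subsubsection{Sets}
\begin{description}
\item[$\mathcal B$] The buses, forming the torus $(\Z/n\Z)^2$, $n\ge3$
\item[$\mathcal K$] The $2n^2$ lines $(b,b+e_i)$, $i=1,2$, each with susceptance 1
\item[$A$] The set of attacked buses
\end{description}

\subsubsection{Parameters}
\begin{description}
\item[$F$] The common thermal limit
\item[$\overline P_b,\ D_b$] Generation capacity and demand at bus $b$
\item[$h_b$] The surplus $\overline P_b-D_b$; we write $h(S)=\sum_{b\in S}h_b$ and $\bar h=h(\mathcal B)/n^2$
\item[$U$] The number of relays that may be attacked
\end{description}

\subsubsection{Variables}
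\begin{description}
\item[$\theta$] The vector of phase angles
\item[$\nabla\theta$] The line flows, up to sign: $\nabla_i\theta(b)=\theta(b+e_i)-\theta(b)$
\item[$L\theta$] The net injections: $L\theta(b)=\sum_{b'\sim b}(\theta(b)-\theta(b'))$
\end{description}

\subsection{Random Grid Formulation}

The following assumption is in force throughout.

\begin{assumption}\label{as}
The pairs $(\overline P_b,D_b)$ are i.i.d. For some constants $a,\alpha>0$, we have $\overline P_b\ge a$, $D_b\ge a$, and $\E\exp(\alpha(\overline P_b^2+D_b^2))<\infty$. Moreover, $\E h_b=0$ and $\E h_b^2=1$.
\end{assumption}

The last condition only fixes the unit of power: if the variance is $\sigma^2>0$, read $F/\sigma$ for $F$. Any centered sub-Gaussian surplus is allowed, since we can take $\overline P_b=a+h_b^+$ and $D_b=a+h_b^-$. The letters $c$ and $C$ denote positive constants which depend only on the distribution and may change from line to line. Logarithms are natural. ``With high probability'' means with probability tending to 1 as $n\to\infty$.

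Bus $b$ can inject any amount $d_b\in[-D_b,\overline P_b]$, and the least load it must shed to do so is $(d_b-h_b)^+$. By Assumption~\ref{as},
\begin{equation}\label{flex}
|d_b-h_b|\le a\ \text{ or }\ |d_b|\le a\quad\Longrightarrow\quad -D_b\le d_b\le\overline P_b .
\end{equation}
As in the theoretical part of \citet{JD}, we impose no phase angle bounds. The defender's DCOPF problem is then
\begin{equation}\label{dc}
z^*=\min_\theta\Big\{\sum_{b\in\mathcal B}(L\theta(b)-h_b)^+\ :\ \|\nabla\theta\|_\infty\le F,\ \ -D\le L\theta\le\overline P\Big\}.
\end{equation}

We also consider a more lenient problem, in which injections are unrestricted and overloads are priced:
\begin{equation}\label{soft}
\Psi(h)=\min_\theta\Big\{\|L\theta-h\|_1+\sum_{b\in\mathcal B}\sum_{i=1,2}(|\nabla_i\theta(b)|-F)^+\Big\}.
\end{equation}
The entries of $L\theta$ sum to zero, so $\|L\theta-h\|_1=2\sum_b(L\theta(b)-h_b)^++h(\mathcal B)$. Hence
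\begin{equation}\label{compare}
\Psi(h)\le 2z^*+h(\mathcal B).
\end{equation}
The same identity shows that $\E\Psi(h)/(2n^2)$ is the least possible sum of the expected shortfall per bus and the expected overload per line. This is the no-storage cost of \citet{KMTZ}, taken on the torus.

For attacks, we use the relay layout from the experiments of \citet{JD}. Each bus has one relay, and attacking it disables the generator, the load, and the four lines at that bus. Let $z^*(A)$ be the least total load shed, including the demand in $A$, after the buses in $A$ are attacked. The value of the worst-case relay attack problem is $Z^*(U)=\max_{|A|\le U}z^*(A)$.

\section{Network Flow Restriction}\label{sec:nf}

We adopt the terminology of \citet{JD}.

\begin{definition}
A vector $d$ with $\sum_bd_b=0$ is \emph{flow-polytope feasible} if it is the vector of net outflows of some flow of magnitude at most $F$ on each line. It is \emph{DCOPF feasible} if $d=L\theta$ for some $\theta$ with $\|\nabla\theta\|_\infty\le F$.
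\end{definition}

Let $z^l$ be the minimum of $\sum_b(d_b-h_b)^+$ over flow-polytope feasible $d$ with $-D\le d\le\overline P$. Define $z^l(A)$ and $Z^l(U)$ accordingly. Then $z^l\le z^*$ and $Z^l(U)\le Z^*(U)$, and $Z^l(U)$ is the value of the \emph{network flow restriction}. The next statement is a routine consequence of the cut estimate in \citet{DW}. We derive it in Appendix~\ref{pf:nf}.

\begin{proposition}\label{prop:nf}
We have $\E z^l/n^2\le C\exp(-cF^{4/3})+C/n$. If $F\ge C(\log n)^{3/4}$, then $h-\bar h$ is flow-polytope feasible with high probability.
\end{proposition}

\section{Theoretical Analysis of the Error of the Network Flow Restriction}\label{sec:theory}

Our main result, proved in Appendix~\ref{pf:main}, gives the exact exponential rate of the load shed once Ohm's law is enforced.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, for each $\eps>0$ there is an $F_0$ such that, whenever $F\ge F_0$ and $n\ge e^{(\sqrt{2\pi}+\eps)F}$, each of
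\[
\frac{\E z^*}{n^2},\qquad \frac{\E(z^*-z^l)}{n^2},\qquad \frac{\E\Psi(h)}{2n^2}
\]
lies between $e^{-(\sqrt{2\pi}+\eps)F}$ and $e^{-(\sqrt{2\pi}-\eps)F}$.
\end{theorem}

In absolute terms, then, network flow is very accurate: its error per bus is exponentially small in $F$, however large the grid is. In relative terms it is poor. By Proposition~\ref{prop:nf}, $\limsup_{n\to\infty}\E z^l/\E z^*\le\exp(-cF^{4/3})$ for large $F$.

The intuition for the constant is as follows. A defender who averages surpluses over a distance $R$ is left with an imbalance of about $1/R$ per bus. The resulting line flows have variance about $(\log R)/(4\pi)$, so a fraction $\exp(-2\pi F^2/\log R)$ of the lines is overloaded. The two quantities agree when $\log R=\sqrt{2\pi}F$. This does not yet give a lower bound, because overloaded lines come in clusters, and a single adjustment might relieve many of them. At this value of $R$, however, they form a roughly one-dimensional set, while the effect of an injection on a line decays like the inverse of the distance. We show that such a set is spread out just enough for the defender to gain at most a factor $R^{o(1)}$.

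Next, we let $F$ grow with $n$. The following theorem, proved in Appendix~\ref{pf:thr}, shows how far Theorem 1 and Corollary 1 of \citet{JD} can be improved on these grids.

\begin{theorem}\label{thm:thr}
Let Assumption~\ref{as} hold and let $n\to\infty$.
\begin{enumerate}
\item[(i)] Let $F_n$ be the least thermal limit for which $h-\bar h$ is DCOPF feasible. Then $F_n/\log n\to1/\sqrt\pi$ in probability. In particular, for fixed $t>1/\sqrt\pi$ and $F\ge t\log n$, we have $z^*=z^l$ with high probability.
\item[(ii)] Let $F=t\log n$ for fixed $0<t<1/\sqrt{2\pi}$. Then $\log z^*/\log n\to2-\sqrt{2\pi}\,t>1$ in probability, while $z^l\le n\log n$ with high probability.
\end{enumerate}
\end{theorem}

Part (i) is the leading order one expects for the maximum of a log-correlated field, and it is a by-product of our estimates. Part (ii) concerns optimal redispatch and needs the full lower bound argument.

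\subsection{Consequences for the Worst-Case Relay Attack Problem}

\begin{corollary}\label{cor}
Let Assumption~\ref{as} hold, with one relay per bus.
\begin{enumerate}
\item[(i)] Fix $\eps>0$. If $F$ is sufficiently large, $n\ge e^{(\sqrt{2\pi}+\eps)F}$, and $U\le n^2e^{-(\sqrt{2\pi}+\eps)F}$, then $\E Z^l(U)\le e^{-\eps F/2}\,\E Z^*(U)$.
\item[(ii)] If $F=t\log n$ for fixed $0<t<1/\sqrt{2\pi}$ and $U\le n$, then $Z^l(U)/Z^*(U)\to0$ in probability.
\item[(iii)] If $F\ge(1+8U)\,t\log n$ for fixed $t>1/\sqrt\pi$, then with high probability $z^l(A)=z^*(A)$ for all $|A|\le U$, and hence $Z^l(U)=Z^*(U)$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{pf:cor}. Note that (i) and (ii) concern the optimal value of the restriction. Algorithm 1 of \citet{JD} goes on to evaluate the chosen attack by DCOPF, and we do not claim that the re-evaluated bound is poor. In the range of (iii), that algorithm returns an optimal attack.

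\section{Conclusion}\label{sec:concl}

On a large square torus with balanced random data, the load shed that network flow overlooks decays exponentially in the thermal limit, at rate $\sqrt{2\pi}/\sigma$. This supports the use of network flow when only absolute errors matter. It also shows that, for large limits, almost all of the remaining load shed is due to Ohm's law.

Our results are asymptotic, and they leave several questions open. We locate the thermal limit at which $z^*=z^l$ becomes likely only between $(\log n)/\sqrt{2\pi}$ and $(\log n)/\sqrt\pi$. We do not know the right dependence on $U$ in Corollary~\ref{cor}(iii). Last, we assume that capacity equals demand on average. A fixed positive reserve margin is a different regime, in which faster decay should be expected \citep{KMTZ}.

\appendix
\section{Proofs of Theorems}\label{sec:proofs}

We write $|x|$ for the Euclidean norm and $(\psi*h)(x)=\sum_y\psi(y)h_{x-y}$. Assumption~\ref{as} gives $\log\E e^{\lambda h_b}\le C\lambda^2$ and $|\log\E e^{\lambda h_b}-\lambda^2/2|\le C|\lambda|^3$ for all real $\lambda$. The first inequality implies that, for every deterministic kernel $\psi$,
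\begin{equation}\label{subg}
\PP(|\psi*h(x)|>u)\le2\exp(-cu^2/\|\psi\|_2^2).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:nf}}\label{pf:nf}

Let $Q\subset\Z^2$ be a rectangle with side lengths in $[m,2m]$, where $m\ge3$. For $S\subseteq Q$, let $\partial S$ be its edge boundary in $\Z^2$, and let $\partial_QS$ consist of the boundary edges with both ends in $Q$. Put
\[
M(h)=\max_{\emptyset\ne S\subseteq Q}|h(S)|/|\partial S|.
\]
For i.i.d.\ standard Gaussians $g$, Proposition 2.2 and equation (11) of \citet{DW} give
\[
\PP\big(M(g)>C(\log m)^{3/4}+u\big)\le2e^{-u^2/2}\qquad(u>0).
\]
They maximize over connected sets. This gives the same maximum, since $g(S)$ and $|\partial S|$ are additive over components.

For a large constant $C$, the sub-Gaussian tail bound gives $\E(\pm h_b-u)^+\le\E(Cg_b-u)^+$ for all $u\ge0$. Since both variables are centered, $Cg_b$ dominates $h_b$ in the convex order. The function $M$ is convex, so replacing one coordinate at a time gives $\PP(M(h)>u+1)\le\E(M(h)-u)^+\le\E(CM(g)-u)^+$. Therefore
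\begin{equation}\label{animal}
\PP\big(M(h)>C(\log m)^{3/4}+u\big)\le Ce^{-cu^2}.
\end{equation}

\textbf{Claim.} \emph{Let $\bar h_Q=h(Q)/|Q|$. If $85M(h)\le F$, then $h-\bar h_Q$ can be routed within $Q$ by a flow of magnitude at most $F$ on each line.}

By the max-flow min-cut theorem, we need $|h(S)-|S|\bar h_Q|\le F|\partial_QS|$ for all $S\subseteq Q$. Passing to the complement, we may assume $|S|\le|Q|/2$.

If $S$ contains no full row, every row meeting $S$ contains an edge of $\partial_QS$. So at most $2|\partial_QS|$ horizontal edges of $\partial S$ leave $Q$. If $S$ contains a full row, at least half of the columns contain an edge of $\partial_QS$, and at most $4m\le8|\partial_QS|$ horizontal edges leave $Q$. The same reasoning applies to vertical edges, so $|\partial S|\le17|\partial_QS|$.

Also, $|S|\le m|\partial S|$ and $|\bar h_Q|\le M(h)|\partial Q|/|Q|\le4M(h)/m$. Thus $|h(S)-|S|\bar h_Q|\le5M(h)|\partial S|\le F|\partial_QS|$, which shows the claim.

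We may assume that $F$ is large. Let $m=\min\{n,\lfloor\exp(c_0F^{4/3})\rfloor\}$ for a small constant $c_0$. Partition the torus into rectangles as above and use only the lines internal to them. If $85M(h)\le F$ and $|\bar h_Q|\le a$, use the injections $h-\bar h_Q$ in $Q$, which \eqref{flex} permits. Otherwise use zero injections in $Q$. By \eqref{subg} and \eqref{animal}, the second case has probability $p\le Ce^{-cF^2}+2e^{-cm^2}$. By Cauchy--Schwarz, the expected load shed per bus is at most $1/m+\sqrt p$, which proves the first statement. If $F\ge C(\log n)^{3/4}$, then $m=n$, and the claim gives the second statement. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

We begin with a version of the injection shift factors that has finite range. Let $\kappa(x)=1/(1+|x|)$.

\begin{lemma}\label{lem:kernel}
For each large integer $R$ there is a function $G$ on $\Z^2$, symmetric in the two coordinates and vanishing for $|x|\ge R/2$, such that $H=\delta_0-LG$ and $\phi=\nabla_1G$ satisfy:
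\begin{enumerate}
\item[(a)] $\sum_xH(x)=1$, $|H|\le CR^{-2}$, and $|\nabla H|\le CR^{-3}$;
\item[(b)] $\sum_x\phi(x)=0$, $|\phi|\le C\kappa$, and $|\nabla\phi|\le C\kappa^2$;
\item[(c)] $\sum_{s<|x|\le s'}\phi(x)^2=\frac1{4\pi}\log(s'/s)+O(1)$, uniformly for $1\le s\le s'\le R$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the expansion of the potential kernel \citep[Theorem 4.4.4]{LL}, there is a function $u_0$ on $\Z^2$, symmetric in the coordinates, with $Lu_0=\delta_0$ and $u_0(x)=-\frac1{2\pi}\log|x|+O(|x|^{-2})$. Put $u=u_0+\frac1{2\pi}\log R$. Fix a smooth radial function $\chi_0$ that equals 1 for $|x|\le1/4$ and 0 for $|x|\ge1/2$. Let $\chi(x)=\chi_0(x/R)$ and $G=\chi u$. Then
\[
H(x)=-u(x)L\chi(x)+\sum_{y\sim x}(\chi(y)-\chi(x))(u(y)-u(x)),
\]
which vanishes unless $R/4-1\le|x|\le R/2+1$. For $R/6\le|x|\le R$, the $j$th differences of $u$ are $O(R^{-j})$ for $j=0,1,2$. The same holds for $\chi$ and $j\le3$. This gives the bounds in (a), and the bounds in (b) for $|x|\ge R/5$.

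For $|x|\le R/5$ we have $\phi=\nabla_1u_0$, which equals $-x_1/(2\pi|x|^2)+O(|x|^{-2})$ away from the origin. This gives the remaining bounds in (b). It also gives (c), because $\sum_{s<|x|\le s'}x_1^2/|x|^4=\pi\log(s'/s)+O(1)$ and the range $|x|>R/5$ contributes $O(1)$. The two sums in (a) and (b) follow from the finite support of $G$.
\end{proof}

When $n\ge10R$, we regard these kernels as functions on the torus. Since $\sum|\phi|^3\le C$, for every set $S$ we have
\begin{equation}\label{mgf}
\log\E\exp\Big(\lambda\sum_{y\in S}\phi(y)h_{x-y}\Big)=\frac{\lambda^2}2\sum_{y\in S}\phi(y)^2+O(|\lambda|^3).
\end{equation}
The Chernoff bound with $\lambda=\pm4\pi u/\log R$ then yields
\begin{equation}\label{tail}
\PP(|\nabla_iG*h(x)|>u)\le C\exp(-2\pi u^2/\log R)\qquad(0\le u\le\log R,\ i=1,2).
\end{equation}

\subsubsection*{The lower bound}

For a finite nonempty set $T\subset\Z^2$, let $I(T)=\sum_{x,y\in T}\kappa(x-y)$. The next lemma bounds the cost of changing the flow at every point of $T$. It is a standard argument of potential theory \citep{Lan}.

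\begin{lemma}\label{lem:cap}
If $\mu\ge0$ and $\kappa*\mu\ge1$ on $T$, then $\|\mu\|_1\ge|T|^2/(8I(T))$.
\end{lemma}

\begin{proof}
Let $T'$ be the set of $x\in T$ with $\sum_{y\in T}\kappa(x-y)\le2I(T)/|T|$. By Markov's inequality, $|T'|\ge|T|/2$. Given $z\in\Z^2$, let $x$ be a point of $T'$ nearest to $z$. Every $y\in T'$ has $|x-y|\le2|z-y|$, so $\kappa(z-y)\le2\kappa(x-y)$. Hence $\sum_{y\in T'}\kappa(z-y)\le4I(T)/|T|$ for all $z$. Summing the hypothesis over $T'$ gives $|T|/2\le4\|\mu\|_1I(T)/|T|$.
\end{proof}

Let $r=\lfloor R/\log R\rfloor$ and $X(x)=\sum_{|y|\le r}\phi(y)h_{x-y}$. We now find a well-spread set on which $X$ is large. Theorem~\ref{thm:main} uses $\beta=1$; the other values are needed for Theorem~\ref{thm:thr}.

\begin{lemma}\label{lem:thick}
Fix $\beta\in[1,2)$ and an integer $k\ge4$, and let $\tau=\sqrt{\beta/(2\pi)}\,\log r$. Let $Q$ be an $r\times r$ square. For large $R$, with probability at least $r^{-11/k}$ there is a nonempty $T\subseteq Q$ such that
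\[
X\ge\tau\text{ on }T\qquad\text{and}\qquad |T|^2/I(T)\ge r^{2-\beta-23/k}.
\]
The same holds with $-X$ in place of $X$.
\end{lemma}

\begin{proof}
Let $r_i=r^{i/k}$. Write $X=X_1+\dots+X_k$, where $X_1$ collects the terms with $|y|\le r_1$, and $X_i$ collects those with $r_{i-1}<|y|\le r_i$ for $i\ge2$. By \eqref{mgf} and Lemma~\ref{lem:kernel}(c),
\[
\frac{\log\E e^{\lambda X_i(x)}}{\log r}\longrightarrow\frac{\lambda^2}{8\pi k}\qquad\text{for every real }\lambda .
\]
The limit is finite and differentiable everywhere. So by the G\"artner--Ellis theorem \citep[Theorem 2.3.6]{DZ}, $X_i(x)/\log r$ satisfies a large deviation principle with speed $\log r$ and rate function $s\mapsto2\pi ks^2$. In particular,
\begin{equation}\label{onescale}
\PP(X_i(x)\ge\tau/k)=r^{-\beta/k+o(1)}.
\end{equation}
Define $T=\{x\in Q: X_i(x)\ge\tau/k\text{ for all }i\}$. For fixed $x$ the variables $X_i(x)$ are independent, so $\E|T|=r^{2-\beta+o(1)}$.

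Now take distinct $x,y\in Q$, and let $j\in\{0,\dots,k\}$ satisfy $r_j\le|x-y|<r_{j+1}$. Suppose $j\ge2$. The variables $X_1(y),\dots,X_{j-1}(y)$ depend only on the disc of radius $r_{j-1}$ around $y$. Once $r_1>2$, all points of that disc are at a distance from $x$ in $(r_{j-1},r_{j+2}]$. Thus these $j-1$ variables and the variables $X_i(x)$ with $i\notin\{j,j+1,j+2\}$ are mutually independent. By \eqref{onescale},
\[
\PP(x,y\in T)\le r^{-\beta(k+j-4)/k+o(1)}.
\]
For $j\le1$, the same bound follows from $\PP(x\in T)=r^{-\beta+o(1)}$.

There are at most $Cr^{2+2(j+1)/k}$ pairs with a given $j$. Since $2+4\beta\le10$, the expected number of them that lie in $T$ is at most
\[
r^{2-\beta+(2-\beta)j/k+10/k+o(1)}.
\]
Each such pair has $\kappa(x-y)\le r^{-j/k}$. Summing over $j$, adding the diagonal terms, and using $1\le\beta<2$, we get
\[
\E|T|^2\le r^{2(2-\beta)+10/k+o(1)},\qquad \E I(T)\le r^{2-\beta+10/k+o(1)},
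\]
where $I(\emptyset)=0$. By the Paley--Zygmund inequality, $|T|\ge\frac12\E|T|$ with probability at least $r^{-10/k-o(1)}$. By Markov's inequality, $I(T)>r^{2-\beta+22/k}$ with probability at most $r^{-12/k+o(1)}$. Together these prove the lemma for $X$. The argument applies equally to $-h$.
\end{proof}

\begin{lemma}\label{lem:lower}
Fix $\beta\in[1,2)$ and $\delta\in(0,1)$. Let $R$ be large, $n\ge10R$, and $F\le(1-\delta)\sqrt{\beta/(2\pi)}\,\log R$. There is a binomial random variable $N$, with $\lfloor n/(10R)\rfloor^2$ trials and success probability at least $R^{-\delta}$, such that
\[
\Psi(h+\eta)\ge R^{2-\beta-\delta}N\qquad\text{simultaneously for all constants }\eta .
\]
\end{lemma}

\begin{proof}
Fix $k>23/\delta$. Place $\lfloor n/(10R)\rfloor^2$ disjoint square cells of side $10R$ in the torus. In a cell with central bus $o$, let $Q^\pm=o\pm3re_1+\{0,\dots,r-1\}^2$. Call the cell \emph{stressed} if the following hold:
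\begin{itemize}
\item $Q^+$ contains a set $T^+$ as in Lemma~\ref{lem:thick} for $X$;
\item $Q^-$ contains a set $T^-$ as in Lemma~\ref{lem:thick} for $-X$;
\item $|\phi*h-X|\le(\log R)^{2/3}$ on $Q^+\cup Q^-$.
\end{itemize}
The first two events are independent, since $Q^+$ and $Q^-$ are more than $2r$ apart. The kernel of $\phi*h-X$ has squared norm $O(\log\log R)$. So by \eqref{subg} and a union bound, the third event fails with probability at most $1/R$. A cell is therefore stressed with probability at least $r^{-22/k}-1/R\ge R^{-\delta}$. This event depends only on the data in the cell, so the number $N$ of stressed cells is binomial.

Now let $\theta$ and $\eta$ be arbitrary, and put $g=L\theta-h-\eta$. Write $\nabla_1\theta=f+\xi$, where $|f|\le F$ and $|\xi|=(|\nabla_1\theta|-F)^+$. The objective of $\Psi(h+\eta)$ at $\theta$ is at least $\sum_b(|g(b)|+|\xi(b)|)$. It suffices to show that each stressed cell contributes at least $R^{2-\beta-\delta}$ to this sum.

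Convolutions commute, so $\phi*L\theta=\nabla_1\theta-H*\nabla_1\theta$. This identity is where Ohm's law enters. Since $\phi*\eta=0$, it can be rearranged as
\begin{equation}\label{identity}
\phi*h-f+H*f=\xi-H*\xi-\phi*g .
\end{equation}
Fix a stressed cell, and let $\mu$ equal $|g|+|\xi|$ in the cell and 0 elsewhere. By Lemma~\ref{lem:kernel}, the right side of \eqref{identity} has absolute value at most $C\,\kappa*\mu$ on $Q^+\cup Q^-$.

The term $H*f$ is a background flow chosen by the defender, but it is nearly constant on the two squares. Indeed, $\|\nabla(H*f)\|_\infty\le CF/R$ by Lemma~\ref{lem:kernel}(a), so
\[
|H*f(x)-H*f(o)|\le CFr/R\le C\qquad(x\in Q^+\cup Q^-).
\]
If $H*f(o)\ge0$, the left side of \eqref{identity} is at least $\tau-(\log R)^{2/3}-F-C\ge1$ on $T^+$. If $H*f(o)<0$, it is likewise at most $-1$ on $T^-$. In either case, $C\,\kappa*\mu\ge1$ on one of the two sets. Lemma~\ref{lem:cap} gives $\|\mu\|_1\ge c\,r^{2-\beta-23/k}\ge R^{2-\beta-\delta}$ for large $R$.
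\end{proof}

\subsubsection*{The upper bound}

To remove overloads, we use a discrete Lipschitz truncation that loses no constant factor in the gradient bound.

\begin{lemma}\label{lem:trunc}
Let $1\le\ell\le\Lambda$, and let $w$ be a function on the torus with $\|\nabla w\|_\infty\le\Lambda$. Call a line \emph{steep} if $|\nabla w|>\ell-1$ on it, and let $\nu$ be the number of steep lines. Then there is a function $\bar w$ with $\|\nabla\bar w\|_\infty\le\ell$ that differs from $w$ on at most $40\Lambda^2\nu$ buses.
\end{lemma}

\begin{proof}
Let $\mathcal T_iw(x)=\min_{j\in\Z}\{w(x+je_i)+\ell|j|\}$. The function $\mathcal T_iw$ is $\ell$-Lipschitz in direction $i$, and its Lipschitz constant in the other direction is at most that of $w$. So $\bar w=\mathcal T_2\mathcal T_1w$ satisfies the gradient bound.

Suppose $\mathcal T_1w(x)\ne w(x)$. Then $w$ drops by more than $\ell j$ along a horizontal path of $j$ lines starting at $x$, where $1\le j\le n/2$. If $s$ of these lines are steep, then $s\Lambda+j(\ell-1)>\ell j$. The path thus has $j+1\le2\Lambda s$ buses. Choose a minimal family of such paths that covers all such $x$. Among three arcs of a cycle with a common point, one lies in the union of the other two. So each bus, and hence each line, is in at most two of the chosen paths. It follows that $\mathcal T_1$ changes at most $4\Lambda\nu$ values.

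Consequently $\mathcal T_1w$ has at most $\nu+8\Lambda\nu\le9\Lambda\nu$ steep vertical lines. By the same argument, $\mathcal T_2$ changes at most $36\Lambda^2\nu$ further values.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $F$ be large, $R=\lceil e^{\sqrt{2\pi}F}\rceil$, and $n\ge10R$. Then $\E z^*\le n^2\exp(-\sqrt{2\pi}F+CF^{2/3})$.
\end{lemma}

\begin{proof}
Let $m=\lceil F^3\rceil$, and let $\rho$ be the uniform probability kernel on $\{0,\dots,m-1\}^2$. We monitor the following five kernels ($i=1,2$), all supported in $|x|\le R$.
\begin{center}
\begin{tabular}{l|cc}
\hline
Kernel $\psi$ & Threshold & Bound on $\|\psi\|_2^2$\\
\hline
$\nabla_iG$ & $F^2$ & $CF$\\
$\nabla_i(G-\rho*G)$ & $F^{2/3}$ & $C\log F$\\
$H$ & $a/2$ & $CR^{-2}$\\
\hline
\end{tabular}
\end{center}
The norm bounds follow from Lemma~\ref{lem:kernel}. For the middle row, both $\phi$ and $\rho*\phi$ have squared norm $O(\log m)$ on $|x|\le4m$, and $|\phi-\rho*\phi|\le Cm/|x|^2$ elsewhere.

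We first switch off atypical regions. Partition the torus into rectangles with side lengths in $[R,2R]$. A disc of radius $R$ meets at most nine of them. Call a rectangle $Q$ \emph{bad} if, for one of the five kernels, $\|\psi*(h\mathbf 1_Q)\|_\infty$ exceeds one ninth of its threshold. By \eqref{subg},
\[
\PP(Q\text{ is bad})\le CR^2\exp(-cF^{4/3}/\log F)\le R^{-2}.
\]
Let $\tilde h$ equal 0 on bad rectangles and $h$ elsewhere, and set $w=G*\tilde h$. For every realization of the data,
\begin{equation}\label{sure}
\|\nabla w\|_\infty\le F^2,\qquad\|\nabla(w-\rho*w)\|_\infty\le F^{2/3},\qquad\|H*\tilde h\|_\infty\le a/2 .
\end{equation}
Apply Lemma~\ref{lem:trunc} with $\ell=F-F^{2/3}$ and $\Lambda=F^2$, and define
\[
\theta=w+\rho*(\bar w-w).
\]

\textbf{Claim 1.} \emph{The vector $\theta$ is feasible for \eqref{dc}.}

We have $\nabla\theta=\nabla(w-\rho*w)+\rho*\nabla\bar w$, so $\|\nabla\theta\|_\infty\le F^{2/3}+\ell=F$. Next,
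\begin{equation}\label{inj}
L\theta=\tilde h-H*\tilde h+L(\rho*(\bar w-w)).
\end{equation}
In the last term, write $L=\sum_i\nabla_i^\top\nabla_i$ and put one difference on each factor. Since $\|\nabla_i\rho\|_1=2/m$, that term is at most $2\cdot(2/m)\cdot2F^2\le a/2$ in absolute value. With \eqref{sure}, this gives $|L\theta-\tilde h|\le a$. As $\tilde h_b\in\{0,h_b\}$, the claim follows from \eqref{flex}.

\textbf{Claim 2.} \emph{$\E\|L\theta-h\|_1\le n^2\exp(-\sqrt{2\pi}F+CF^{2/3})$.}

By Cauchy--Schwarz, $\E|\tilde h_b-h_b|\le1/R$. Hence $\E|H*\tilde h(b)|\le\|H\|_2+\|H\|_1/R\le C/R$. The last term of \eqref{inj} has $\ell_1$-norm at most
\[
\|L(\bar w-w)\|_1\le CF^2\,|\{\bar w\ne w\}|\le CF^6\nu .
\]
Finally, $\nabla_iw(b)=\nabla_iG*h(b)$ unless one of at most nine rectangles is bad. So by \eqref{tail},
\[
\frac{\E\nu}{2n^2}\le9R^{-2}+C\exp\Big(-\frac{2\pi(\ell-1)^2}{\log R}\Big)\le\exp(-\sqrt{2\pi}F+CF^{2/3}).
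\]
This shows Claim 2. By Claim 1, $z^*\le\|L\theta-h\|_1$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{compare}, all three quantities are at most $\E z^*/n^2$. So Lemma~\ref{lem:upper} gives the upper bounds.

For the lower bounds, apply Lemma~\ref{lem:lower} with $\beta=1$ and $R=\lceil\exp(\sqrt{2\pi}F/(1-\delta))\rceil$. If $\delta$ is small in terms of $\eps$ and $F$ is large, then $n\ge10R$ and
\[
\E z^*\ge\tfrac12\E\Psi(h)\ge c\,n^2R^{-1-2\delta}\ge n^2e^{-(\sqrt{2\pi}+\eps/2)F}.
\]
By Proposition~\ref{prop:nf} and the assumption on $n$, we have $\E z^l\le Cn^2e^{-(\sqrt{2\pi}+\eps)F}$ for large $F$. Subtracting gives the lower bound on $\E(z^*-z^l)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:thr}}\label{pf:thr}

(i) Take $R=\lfloor n/10\rfloor$. The entries of $H-n^{-2}$ sum to zero, so there is a function $J$ on the torus with $LJ=H-n^{-2}$. Then $\theta^0=G*h+J*h$ solves $L\theta^0=h-\bar h$. The solution is unique up to a constant, so $F_n=\|\nabla\theta^0\|_\infty$.

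The least nonzero eigenvalue of $L$ is at least $cn^{-2}$. Thus $\|\nabla J\|_2^2\le Cn^2\|H-n^{-2}\|_2^2\le C$, and \eqref{subg} gives $\|\nabla J*h\|_\infty\le C\sqrt{\log n}$ with high probability. By \eqref{tail} and a union bound over the $2n^2$ lines, $\|\nabla G*h\|_\infty\le t\log n$ with high probability for each fixed $t\in(1/\sqrt\pi,1)$. This proves the upper bound on $F_n$.

Now let $F=t\log n$ with $t<1/\sqrt\pi$. Choose $\beta\in[1,2)$ and $\delta\in(0,1)$ with $(1-\delta)^2\sqrt{\beta/(2\pi)}>t$. Apply Lemma~\ref{lem:lower} with $R=\lceil n^{1-\delta}\rceil$. Then $\E N\ge cn^\delta$, so $N\ge1$ with high probability. In that case $\Psi(h-\bar h)>0$, and $h-\bar h$ is not DCOPF feasible. This proves the lower bound on $F_n$.

If $F\ge F_n$ and $|\bar h|\le a$, then $\theta^0$ is feasible for \eqref{dc} and sheds $(-h(\mathcal B))^+$. Every network flow solution sheds at least this much, so $z^*=z^l$. The condition $|\bar h|\le a$ holds with high probability.

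(ii) Let $s=\sqrt{2\pi}\,t<1$. Lemma~\ref{lem:upper} gives $\E z^*\le n^{2-s+o(1)}$, and Markov's inequality gives the upper bound on $z^*$.

For the lower bound, apply Lemma~\ref{lem:lower} with $\beta=1$ and $R=\lceil n^{s/(1-\delta)}\rceil$. For small $\delta$ we have $\E N\to\infty$, so $N\ge\frac12\E N$ with high probability. Then $\Psi(h)\ge cn^2R^{-1-2\delta}$. Also, $|h(\mathcal B)|\le n\log n$ with high probability, which is of smaller order when $\delta$ is small. Using \eqref{compare} and letting $\delta\to0$ gives the limit.

Last, Proposition~\ref{prop:nf} gives $\E z^l=O(n)$, so $z^l\le n\log n$ with high probability. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{pf:cor}

Decompose an optimal network flow solution into generator-to-load paths, discarding cycles, and delete the paths that meet $A$. Those that use a line at $A$ carry at most $4F|A|$ in total. The others consist of a single bus of $A$ and carry at most $\sum_{b\in A}D_b$. Therefore
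\[
Z^l(U)\le z^l+5FU+\sum_{b\in\mathcal B}(D_b-F)^+,
\]
and the last sum has expectation at most $Cn^2e^{-cF^2}$. On the other hand, $Z^*(U)\ge z^*$, since the empty attack is allowed.

In case (i), Proposition~\ref{prop:nf} now gives $\E Z^l(U)\le CFn^2e^{-(\sqrt{2\pi}+\eps)F}$. The statement follows from Theorem~\ref{thm:main} applied with $\eps/4$. In case (ii), $\E Z^l(U)=O(n\log n)$, and the statement follows from Theorem~\ref{thm:thr}(ii).

For (iii), let $L\theta^0=h-\bar h$. By Theorem~\ref{thm:thr}(i), with high probability $(1+8U)F_n\le F$ and $|\bar h|\le a/2$. Assume both. Let $|A|\le U$, and let $V$ be a component of the network that remains after the attack, with Laplacian $L_V$. At most $4U$ lines were removed, so on $V$,
\[
L_V\theta^0=h-\bar h+q,\qquad\|q\|_1\le4UF_n .
\]
Summing over $V$ gives $h(V)=\bar h|V|-q(V)$.

We choose a vector $y$ on $V$, of one sign and with sum $h(V)$, such that $-D\le h-y\le\overline P$.
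\begin{itemize}
\item If $|h(V)|\le a|V|$, take $y$ constant, which \eqref{flex} permits. Then $\|y-\bar h\|_1=|q(V)|$.
\item Otherwise, obtain $h-y$ by scaling toward zero the entries of $h$ that have the sign of $h(V)$. Here $|\bar h||V|\le|h(V)|/2$, so $|q(V)|\ge|h(V)|/2$ and $\|y-\bar h\|_1\le\frac32|h(V)|\le3|q(V)|$.
\end{itemize}
In both cases, $v=h-y-L_V\theta^0$ has sum zero and $\|v\|_1\le4\|q\|_1\le16UF_n$.

The DC flow with injections $v$ runs from higher to lower angles, so it is acyclic. It therefore decomposes into paths of total value $\|v\|_1/2$, and carries at most $8UF_n$ on any line. By linearity, the DC flow with injections $h-y$ carries at most $(1+8U)F_n\le F$ on any line. It sheds $(-h(V))^+$ in $V$, and no network flow can shed less. Summing over the components gives $z^*(A)=z^l(A)$. \qed

\end{document}
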